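# Higher-Order Hessian Rank Constraints for Nonlinear Latent Variable Models without Affine Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank constraints reveal how many latent variables separate two observed groups. Li et al. (2026) showed that the cross-Hessian of the log-density has this number as its rank, provided that the conditional scores are affine in the separator. A single ReLU in a measurement can break this conclusion. We introduce the cross-Hessian of order $k$ and prove an exact rank constraint for it without the affine assumption. The constraint holds in every causal model with semialgebraic mechanisms, such as polynomials and ReLU networks, and with noise from a class that includes the Gaussian, uniform, Laplace and Student laws. Specifically, d-separation by $d$ variables bounds the rank by $C(k+1)^d$. Under an explicit non-degeneracy condition, which allows non-invertible mixing, a matching lower bound holds. The constants do not depend on the coefficients of the model, so the rank of one finite matrix determines the minimum separator size, with no genericity assumption. A kernel estimate with fixed bandwidth recovers this rank consistently. As an application, we recover the clusters and the latent Markov equivalence class of a pure measurement model with nonlinear latent mechanisms.

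## 1 Introduction

Many methods for causal discovery among latent variables begin by counting the latent variables that lie between two groups of measurements. In linear models, this count is the rank of a cross-covariance matrix (Sullivant et al., 2010). That fact underlies algorithms for measurement models and latent hierarchies (Silva et al., 2006; Kummerfeld and Ramsey, 2016; Huang et al., 2022).

Two recent works give nonlinear analogues. Prashant et al. (2025) use the Jacobian of a conditional mean, and assume that a smooth statistic with the dimension of the separator carries all of a group's information about it. Li et al. (2026), the closest work to ours, use the cross-Hessian of the log-density. Their Hessian Rank Constraint (HRC) requires the conditional scores of both groups to be affine in the separator. This makes each conditional law an exponential family with the separator as its natural parameter. Both assumptions fail when a scalar $Z$ is measured by $(Z,\max(Z,0))$ plus Gaussian noise. If both groups are of this form, the cross-Hessian has rank two at every point and every noise level.

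We show that the missing information lies in higher derivatives. Our results concern arbitrary graphs with semialgebraic mechanisms and noise at every node.

- d-separation by $d$ variables always forces the cross-Hessian of order $k$ to have rank $O(k^d)$ (Theorem 1).
- Under non-degeneracy the rank has order exactly $k^d$, and one finite order determines $d$ (Theorem 2). This is our main result.
- A one-sided version allows an arbitrary positive latent density and an unknown smooth distortion of the measurements (Theorem 3). HRC is the first-order case of an exact formula (Proposition 2).

The main new tool is a symmetry principle. Count the linear differential equations that a joint law satisfies in one group of coordinates. We prove that this count yields the same dimension for either group, and that the cross-Hessians measure this dimension. Measurement noise can then be removed from one side at a time.

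Finally, we apply the constraint to pure measurement models. The structure-learning guarantee of Li et al. (2026) assumes correct clustering and a consistent rank test. In our setting both are proved. Appendix A discusses further related work and the origins of our tools.

## 2 Preliminary

Let $\mathcal G$ be a directed acyclic graph with latent nodes $\mathcal L$ and observed nodes $\mathcal X$. Each node is a real random variable
$$V=f_V(\mathrm{Pa}(V),\epsilon_V),$$
and the noise vectors $\epsilon_V$ are independent. We identify a set of nodes with its random vector.

Fix disjoint groups $A,B\subseteq\mathcal X$ and a bandwidth $h>0$. Let $\gamma_h$ be the $\mathcal N(0,h^2I)$ density, and put $p=\gamma_h*P_{A,B}$. This function is positive and real analytic. If $(A,B)$ has a positive real-analytic density on the whole space, one may also take $h=0$ and let $p$ be that density. The **cross-Hessian of order $k$** is
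$$\mathbf H^{(k)}_{A,B}=\left[\frac{\partial_a^\alpha\partial_b^\beta p}{p}-\frac{\partial_a^\alpha p\;\partial_b^\beta p}{p^2}\right]_{1\le|\alpha|,|\beta|\le k}.$$
For $k=1$ it equals $\nabla_a\nabla_b^\top\log p$. It is a Schur complement of $\mathbf J_{k,k}/p$, where
$$\mathbf J_{k,\ell}=\big[\partial_a^\alpha\partial_b^\beta p\big]_{|\alpha|\le k,\;|\beta|\le\ell}.$$
The rank of a matrix-valued function means its largest pointwise rank. By analyticity, this rank is attained at almost every point. We write
$$r_k(A,B)=\operatorname{rank}\mathbf J_{k,k}=1+\operatorname{rank}\mathbf H^{(k)}_{A,B}.$$

A random vector $Y'$ is **complete** for $Y$ if every bounded $\chi$ with $\mathbb E[\chi(Y)\mid Y']=0$ satisfies $\chi(Y)=0$ almost surely.

## 3 Higher-Order Cross-Hessian Rank Constraint

We first bound $r_k$ from above by d-separation and from below by non-degeneracy. We then relax the model class and discuss estimation.

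### 3.1 Identifiability of the Separator Dimension

**Assumption 1 (Tame Mechanisms).** For some integer $c$, called the complexity:

1. There are at most $c$ nodes and at most $c$ noise coordinates.
2. The graph of each $f_V$ is a Boolean combination of sign conditions on at most $c$ polynomials of degree at most $c$.
3. The noise coordinates are independent. Each has a density that, outside at most $c$ points, is smooth and solves a nontrivial homogeneous linear differential equation. The equation has order at most $c$ and polynomial coefficients of degree at most $c$.

**Discussion.** Condition 2 says that the mechanisms are semialgebraic. It covers polynomials, splines, thresholds and ReLU networks, and the noise need not be additive. Condition 3 covers the Gaussian, uniform, Laplace, gamma, beta and Student laws and their finite mixtures. The observed variables need not have a density or any moments. Throughout, $C$ and $K$ denote constants bounded by a computable function of $c$ alone.

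**Theorem 1 (Rank under d-Separation).** *Suppose Assumption 1 holds. Let $Z$ be a set of $d$ nodes with $A\perp\!\!\!\perp B\mid Z$, for example a d-separating set. Then*
$$r_k(A,B)\le C(k+1)^d\qquad\text{for all }k\ge0.$$
*Moreover, there is an integer $\operatorname{hdim}(A,B)\le d$, independent of $h$, such that $r_k(A,B)=\Theta(k^{\operatorname{hdim}(A,B)})$.*

**Proof sketch and discussion.** The law of $(A,Z)$ satisfies many linear differential equations with polynomial coefficients. Those involving only the coordinates of $A$ pass to the law of $(A,B)$, where they give relations among the rows of $\mathbf J_{k,k}$. This matrix has order $k^{|A|}$ rows and $k^{|B|}$ columns. So if $d<\min(|A|,|B|)$, it is exactly rank deficient at an order bounded in terms of $c$. The proof is in Appendix C.2.

**Assumption 2 (Non-degeneracy).** The vector $Z\in\mathbb R^d$ has a density. There are semialgebraic maps $f,g$ of complexity at most $c$ such that $U=f(Z)$ and $V=g(Z)$ satisfy:

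1. $A\perp\!\!\!\perp Z\mid U$ and $B\perp\!\!\!\perp Z\mid V$, with $A$ complete for $U$ and $B$ complete for $V$.
2. With positive probability, the Jacobians of $f$ and $g$ at $Z$ both have rank $d$.

**Discussion.** The maps $f$ and $g$ may be many-to-one, and may be constant on large regions. Condition 1 holds for $A=f(Z)+\epsilon$ whenever the characteristic function of $\epsilon$ is nonzero on a dense set. It survives any number of further layers of injective maps and such noise (Appendix D). Condition 2 is the analogue of the full-column-rank condition of Li et al. (2026), but is needed only with positive probability.

**Theorem 2 (Higher-Order Hessian Rank Constraint).** *Let $Z$ be a set of $d$ nodes that d-separates $A$ and $B$, and suppose Assumptions 1 and 2 hold. Then $d$ equals the minimum size $d^*$ of a d-separating set, and*
$$C^{-1}(k+1)^{d^*}\le 1+\operatorname{rank}\mathbf H^{(k)}_{A,B}\le C(k+1)^{d^*}\qquad\text{for all }k\ge1.$$
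*Consequently there is an order $k_0=k_0(c)$ such that, for every $k\ge k_0$ and almost every point $y$,*
$$d^*=\text{the integer nearest to }\ \frac{\log\big(1+\operatorname{rank}\mathbf H^{(k)}_{A,B}(y)\big)}{\log(k+1)}.\tag{1}$$

**Proof sketch and discussion.** Completeness lets us replace $B$ by $V$ without changing the equations in the coordinates of $A$. It does not let us replace $A$ by $U$, because those are the coordinates being differentiated. We show that the number of equations and the rank of the square matrix $\mathbf J_{k,k}$ determine each other up to constants. Since row rank equals column rank, we may switch sides and then replace $A$ by $U$. For the noiseless pair $(U,V)$ the count is explicit. The proof is in Appendix C.3.

The graph entails no better exponent than that of Theorem 1. Consider the moral graph of $A\cup B$ and its ancestors. Let $d_{\mathcal G}$ be the least size of a set of nodes, possibly meeting $A\cup B$, that meets every path from $A$ to $B$ in this graph.

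**Proposition 1 (Tightness in Every Graph).** *The maximum of $\operatorname{hdim}(A,B)$ over all tame models on $\mathcal G$ equals $d_{\mathcal G}$.*

The proof is in Appendix C.4.

### 3.2 Robustness to the Latent Law and to Unknown Distortions

Li et al. (2026) allow latent densities and sufficient statistics that are not tame. The next theorem allows them too, and asks for a tame channel on one side only.

Fix a tame *reference model* $Z'\sim\mathcal N(0,I_d)$, $A'=F(Z',\epsilon)$, $B'=Z'$. For some $h>0$, put $\kappa(t\mid z)=\mathbb E\,\gamma_h(t-F(z,\epsilon))$.

**Theorem 3 (One-Sided Constraint).** *Let $A\perp\!\!\!\perp B\mid Z$, where $Z\in\mathbb R^d$ has any positive density and $p_{B\mid Z}$ is any conditional density. Suppose that, for $a$ in an open set $O$,*
$$p_{A\mid Z}(a\mid z)=w(a)\,v(z)\,\kappa(T(a)\mid z),\tag{2}$$
*with $w,v>0$ and $w,T$ smooth. Suppose also that $p_{A,B}$ can be differentiated in $a$ under the integral over $z$. Let $R_k(a)$ be the dimension of the span of the functions $\partial_a^\alpha p_{A,B}(a,\cdot)$, $|\alpha|\le k$. Then $R_k(a)\le C(k+1)^d$ on $O$.*

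*Suppose in addition that:*

- *$T$ is a submersion;*
- *the reference model satisfies Assumption 2;*
- *if $\int\chi(z)p_{B\mid Z}(b\mid z)\,dz$ converges absolutely and vanishes for all $b$, then $\chi=0$ almost everywhere.*

*Then $R_k(a)\ge C^{-1}(k+1)^d$ for almost every $a\in O$.*

**Discussion.** The number $R_k(a)$ bounds the rank of the unsmoothed matrix $\mathbf J_{k,k}(a,b)$ wherever that matrix exists. An affine score $\mathbf u_A(a)+\mathbf V_A(a)z$ integrates locally to a density $w(a)v(z)e^{T(a)^\top z}$, where $T$ has Jacobian $\mathbf V_A^\top$. After changing $w$ and $v$, this is the case $F(z,\epsilon)=z$, $h=1$ of (2). When both sides share a natural parameter, the rank has a closed form.

**Proposition 2 (Exponential-Family Special Case).** *Let $A\perp\!\!\!\perp B\mid Z$. Suppose that, near a point, $p_{A,B}$ is finite and*
$$p_{A\mid Z}=w(a)v(z)e^{T(a)^\top\phi(z)},\qquad p_{B\mid Z}=\tilde w(b)\tilde v(z)e^{S(b)^\top\phi(z)}.$$
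*Here all factors are positive, $\phi$ is measurable, $w,\tilde w$ are $C^k$, and $T,S$ are $C^k$ submersions. Then at that point, with $h=0$, the number $1+\operatorname{rank}\mathbf H^{(k)}_{A,B}$ equals the dimension of the space of random variables $\{P(\phi(Z)):\deg P\le k\}$.*

If $\phi(z)=z$ and $Z$ has a density, the rank is $\binom{k+d}{d}-1$. For $k=1$ this is the main theorem of Li et al. (2026). Both results are proved in Appendix C.5.

### 3.3 Estimation and Rank Recovery

Theorem 2 holds for every bandwidth, so the bandwidth need not shrink. Fix $h>0$ and a point $y$ at which $\mathbf J_{k,k}$ has rank $r_k$. A point drawn from any density qualifies almost surely. Given i.i.d. copies $Y^{(1)},\dots,Y^{(N)}$ of $(A,B)$, set
$$\widehat{\mathbf J}=\Big[\frac1N\sum_{i=1}^N\partial_a^\alpha\partial_b^\beta\gamma_h(y-Y^{(i)})\Big]_{|\alpha|,|\beta|\le k}.$$
Let $\widehat r_k$ be the number of singular values of $\widehat{\mathbf J}$ above $N^{-1/4}$.

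**Theorem 4 (Rank Recovery).** *There is a constant $M=M(k,h,|A|,|B|)$ such that, for all $\tau>0$,*
$$\mathbb P\big(\|\widehat{\mathbf J}-\mathbf J_{k,k}(y)\|_2>\tau\big)\le Me^{-N\tau^2/M}.$$
*Almost surely, $\widehat r_k=r_k$ for all large $N$. Under the hypotheses of Theorem 2, formula (1) therefore gives a strongly consistent estimator of $d^*$.*

The matrix is thus estimated at rate $N^{-1/2}$ in every dimension. The proof is in Appendix C.6.

## 4 Application in Learning the Latent Structure

We follow the two-stage scheme of Silva et al. (2006) and Li et al. (2026). Call a Markov kernel *injective* if it acts injectively on finite signed measures.

**Assumption 3 (Pure Measurement Model).** Each observed variable has no children and exactly one parent. The parent is latent, and the kernel from it to the observed variable is injective. Each latent variable has at least two observed children, called its indicators. The latent vector has a density.

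In this section $k$ is a single order, large enough in terms of $c$. The proofs are in Appendix C.7.

### 4.1 Locating Latent Variables

**Theorem 5 (Clustering).** *Under Assumptions 1 and 3, two observed variables $X,X'$ have different parents if and only if there are two other observed variables $Y,Y'$ with $r_k(\{X,X'\},\{Y,Y'\})>(k+1)^{3/2}$.*

### 4.2 Learning Causal Structure among Latent Variables

**Assumption 4 (Finite-Rank Faithfulness).** If latent variables $L_i,L_j$ are d-connected given a latent set $\mathcal Q$, then with positive probability their conditional density given $\mathcal Q$ is not a finite sum of products $s(l_i)t(l_j)$.

Ordinary faithfulness is the same statement for a single product.

**Theorem 6 (Latent d-Separation).** *Suppose Assumptions 1, 3 and 4 hold, and let $\mathcal Q\subseteq\mathcal L\setminus\{L_i,L_j\}$ have size $q$. Let $A$ consist of one indicator of each member of $\{L_i\}\cup\mathcal Q$. Let $B$, disjoint from $A$, consist of one indicator of each member of $\{L_j\}\cup\mathcal Q$. Then*
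$$\mathcal Q\text{ d-separates }L_i\text{ and }L_j\iff r_k(A,B)\le(k+1)^{q+1/2}.$$
*Run the clustering rule and then the PC algorithm with this test, using $\widehat r_k$ for $r_k$. Almost surely, for all large $N$, the output is the true clustering and the Markov equivalence class of the latent graph.*

## 5 Examples

Let $Z$ be standard Gaussian, and let $A$ and $B$ each equal $\phi(Z)\in\mathbb R^2$ plus independent non-degenerate Gaussian noise. Proposition 2 gives the following ranks at every noise level and bandwidth.

| $\phi(z)$ | $d^*$ | First-order rank | $r_k$ |
|---|---|---|---|
| $(z_1,z_2)$ | 2 | 2 | $\binom{k+2}{2}$ |
| $(z,2z)$ | 1 | 1 | $k+1$ |
| $(z,\max(z,0))$ | 1 | 2 | $2k+1$ |
| $(z,z^j)$, $j\ge2$ | 1 | 2 | $\binom{k+2}{2}$ if $k<j$, otherwise $\binom{k+2}{2}-\binom{k-j+2}{2}$ |
| $(z,e^z)$ | 1 | 2 | $\binom{k+2}{2}$ |

In the third row HRC gives the wrong dimension, while the $5\times5$ matrix $\mathbf H^{(2)}$ already has rank four. The fourth row shows that $k_0$ must grow with the complexity. The fifth shows that Theorem 1 is false if "semialgebraic" is replaced by "analytic".

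## 6 Conclusion

Higher-order cross-Hessians give exact rank constraints in semialgebraic causal models with noise at every node. Under non-degeneracy, one finite order identifies the minimum separator size, and the corresponding rank can be estimated consistently. In pure measurement models this yields a consistent procedure for both the clusters and the latent equivalence class.

## Appendix A. Related Works

**Nonlinear latent variable models.** Spirtes (2013) shows that covariance rank constraints survive when the model is linear between the separating sets and the measurements. Ying et al. (2025) give a nonlinear tetrad constraint for four conditionally independent measurements. Other identification results use three conditionally independent groups (Hu and Schennach, 2008; Zheng et al., 2025) or latent variables that are functions of the data (Kong et al., 2023). Still others use Gaussian-mixture priors with piecewise affine decoders (Kivva et al., 2022), or a light-tailed signal under one layer of additive noise (Gassiat et al., 2022). Theorem 2 uses two groups and allows heavy tails and many noisy nonlinear layers. It identifies a dimension, whereas several of these works identify the latent law.

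**Algebraic tools.** Pauwels et al. (2021) read the dimension of an algebraic support from the growth of the rank of a moment matrix, for noiseless data. Proposition 2 reduces to such a matrix. Azmoodeh et al. (2022) study the polynomial differential operators attached to a univariate law. The operator filtration and the counting argument in Lemma 2 are due to Bernstein (1972). That lemma is a uniform version of known closure properties of holonomic distributions; see also Oaku (2013). Lemma 3 is a zero estimate in the spirit of Shidlovskii (1989), proved with the generalized Wronskian argument familiar from Roth (1955). To our knowledge, the comparison in Lemma 4 and its use for d-separation are new.

## Appendix B. Notation and Standard Facts

On $\mathbb R^s$, let $\mathcal B_k$ be the span of the operators $x^\alpha\partial^\beta$ with $|\alpha|+|\beta|\le k$. Then $\mathcal B_k\mathcal B_\ell\subseteq\mathcal B_{k+\ell}$, and the formal adjoint $D\mapsto D^*$ preserves $\mathcal B_k$. These operators act on measures as on Schwartz distributions. For random vectors $X,Y$, let $\mathcal B^x_k$ consist of the operators involving only the coordinates of $X$, and put
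$$\Gamma_{X\mid Y}(k)=\dim\mathcal B^x_kP_{X,Y}.$$

A *tame vector* is a semialgebraic function of the noises whose dimension and description are bounded in terms of $c$. We use two standard facts (Bochnak et al., 1998, Chapters 1, 2 and 9).

**(S1)** A composition of semialgebraic maps is semialgebraic. The number and degrees of its describing polynomials are computably bounded in terms of those of the factors. In particular, every set of nodes is a tame vector.

**(S2)** Injective semialgebraic maps preserve dimension, and semialgebraic subsets of $\mathbb R^d$ of dimension less than $d$ are null. For a semialgebraic map on $\mathbb R^d$, the values with infinite fibre form a semialgebraic set of dimension less than $d$.

## Appendix C. Proofs

### C.1 Auxiliary Lemmas

**Lemma 1 (Limits and smoothing).**

*(a) If $\mu_j\to\mu$ as distributions and $\dim\mathcal B_k\mu_j\le M$ for all $j$, then $\dim\mathcal B_k\mu\le M$.*

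*(b) Convolving a finite measure $\mu$ with $\gamma_h$ changes neither $\dim\mathcal B_k\mu$ nor $\dim\mathcal B^x_k\mu$.*

*Proof.* (a) The bound says that all determinants $\det[\langle\mu,D_i^*\varphi_l\rangle]$ of size $M+1$ vanish, where $D_i\in\mathcal B_k$ and the $\varphi_l$ are test functions. This condition passes to limits.

(b) For tempered $\mu$ we have $\gamma_h*(x_i\mu)=(x_i+h^2\partial_i)(\gamma_h*\mu)$, and convolution commutes with $\partial_i$. The substitution $x_i\mapsto x_i+h^2\partial_i$ maps $\mathcal B_k$ and $\mathcal B_k^x$ onto themselves. Finally, convolution with $\gamma_h$ is injective on tempered distributions. ∎

**Lemma 2 (Tame laws).** *Every tame vector $Y\in\mathbb R^s$ satisfies $\dim\mathcal B_kP_Y\le K(k+1)^s$ for all $k$.*

*Proof.* **Step 1: Piecewise solutions of a first-order system.** Let $u\in L^1(\mathbb R^m)$ and let $Q$ be a nonzero polynomial. Suppose that on $O=\{Q\ne0\}$ the function $u$ is an entry of a smooth vector $\mathbf u=(u_1,\dots,u_R)$ with $Q\,\partial_i\mathbf u=M_i\mathbf u$ for each $i$. Here the $M_i$ are polynomial matrices, and they and $Q$ have degree at most $e$. We claim that
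$$\dim\mathcal B_ku\le R\binom{(e+1)k+m}{m}.\tag{3}$$

Let $\lambda>k$. For a polynomial $P$ we have, on $O$,
$$\partial_i\big(|Q|^\lambda Q^{-j}Pu_l\big)=|Q|^\lambda Q^{-j-1}\big[(\lambda-j)(\partial_iQ)Pu_l+Q(\partial_iP)u_l+P(M_i\mathbf u)_l\big].$$
By induction, the restriction of $\mathcal B_k(|Q|^\lambda u)$ to $O$ lies in the span of the functions $|Q|^\lambda Q^{-k}Pu_l$ with $\deg P\le(e+1)k$.

This restriction is injective. Suppose $D\in\mathcal B_k$ and $D(|Q|^\lambda u)$ vanishes on $O$. Take a smooth $\eta$ supported in $[-1,1]$ and equal to $1$ near $0$. For every test function $\varphi$, as $\varepsilon\to0$,
$$\langle D(|Q|^\lambda u),\varphi\rangle=\int|Q|^\lambda u\;D^*\big(\varphi\,\eta(Q/\varepsilon)\big)=O(\varepsilon^{\lambda-k})\to0.$$

So (3) holds for $|Q|^\lambda u$ whenever $\lambda>k$. The determinants in the proof of Lemma 1(a) are holomorphic in $\lambda$ on $\operatorname{Re}\lambda>0$, so they vanish on that half-plane. Letting $\lambda\downarrow0$ proves (3).

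**Step 2: Marginals.** Let $\mu$ be a finite measure on $\mathbb R^m\times\mathbb R$, with coordinates $(x,t)$ and $x$-marginal $\bar\mu$. We claim that
$$(k+1)\dim\mathcal B_k\bar\mu\le\dim\mathcal B_{2k}\mu.\tag{4}$$

For $\lambda>0$ put $\mu_\lambda=e^{-\lambda t^2}\mu$, $W_j=\mathcal B_j\mu_\lambda$ and $W_{-1}=0$. Conjugation by $e^{-\lambda t^2}$ preserves $\mathcal B_j$, so $\dim W_j=\dim\mathcal B_j\mu$.

Because of the Gaussian factor, any $\omega\in W_j$ can be paired with $\varphi(x)\chi(t)$ whenever $\varphi$ is a test function and $\chi$ and all its derivatives are bounded. The pairing is the limit of pairings with cutoffs in $t$. This has two consequences.

- The operator $\partial_t$ is injective on $W_j$, since every test function of $t$ is the derivative of such a $\chi$.
- Pairing with $\chi=1$ is a linear map from $W_j$ to distributions on $\mathbb R^m$. Its image contains $\mathcal B_j\bar\mu_\lambda$, and its kernel contains $\partial_tW_{j-1}$.

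Hence $\dim\mathcal B_j\bar\mu_\lambda\le\dim W_j-\dim W_{j-1}$. Sum over $j=k,\dots,2k$, let $\lambda\downarrow0$, and apply Lemma 1(a). This proves (4).

**Step 3: A system for the model.** Write $Y=F(\epsilon)$, and let $\pi_i$ be the densities of the noise coordinates. Let $P_j(w,t)$ be the product of the distinct irreducible factors of the nonzero polynomials describing the graph of $F_j$. The graph has empty interior, so $P_j(w,F_j(w))=0$ for all $w$. The resultant $\rho_j(w)=\operatorname{Res}_t(P_j,\partial_tP_j)$ is a nonzero polynomial.

Let $Q(w)$ be the product of the $\rho_j$, the leading coefficients in $t$ of the $P_j$, the leading coefficients of the noise equations, and linear factors vanishing at the exceptional points of the $\pi_i$.

Locally on $\{Q\neq0\}$, the real roots of $P_j(w,\cdot)$ form simple analytic branches. Exactly one irreducible factor vanishes along a branch, so every describing polynomial has constant sign on it. Thus $F_j$ coincides locally with one branch. It is therefore smooth, with $\partial_iF_j=-(\partial_iP_j/\partial_tP_j)(w,F_j)$. The Bézout identity for the resultant writes $1/\partial_tP_j(w,F_j)$ as a polynomial in $(w,F_j)$ divided by $\rho_j$.

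Let $\mathbf u$ list the functions
$$F(w)^\beta\,\gamma_1(y-F(w))\prod_i\pi_i^{(l_i)}(w_i),$$
where $\beta_j<\deg_tP_j$ and $l_i$ is less than the order of the $i$th noise equation. Differentiate an entry, reduce high powers of $F_j$ using $P_j$, and reduce high derivatives of $\pi_i$ using its equation. The result is a polynomial combination of the entries, divided by a bounded power of $Q$. By (S1), all degrees are bounded in terms of $c$.

Step 1, with that power of $Q$, therefore applies to $\gamma_1(y-F(w))\prod_i\pi_i(w_i)$. Integrating out the coordinates of $w$ one at a time by (4) gives the claimed bound for $\gamma_1*P_Y$. Lemma 1(b) transfers it to $P_Y$. ∎

**Lemma 3 (Zero estimate).** *Let $p$ be real analytic on $\mathbb R^s$, with $\dim\mathcal B_kp\le K(k+1)^s$ for all $k$ and an integer $K$. Put $\theta=K(s+1)^s$. For almost every $y_0$ and every $k$, each nonzero element of $\mathcal B_kp$ has a nonzero derivative of order less than $\theta(k+1)$ at $y_0$.*

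*Proof.* Order multi-indices by total degree and then lexicographically, and write $\prec$ for this order. Let $\mathbf g$ be a vector listing a basis of $\mathcal B_jp$. Work over the field of quotients of analytic functions. Let $E_j$ be the set of $\alpha$ for which $\partial^\alpha\mathbf g$ is not in the span of the vectors $\partial^\beta\mathbf g$ with $\beta\prec\alpha$. Then $|E_j|\le\dim\mathcal B_jp$.

Differentiating a linear relation shows that $\alpha\notin E_j$ implies $\alpha+e_i\notin E_j$ for each unit vector $e_i$. So $E_j$ is closed under decreasing coordinates.

For $y_0$ outside a null set, each of the countably many matrices $[\partial^\beta\mathbf g]_{\beta\preceq\alpha}$ attains its maximal rank at $y_0$. At such a point, $E_j$ is exactly the set of $\prec$-first nonzero Taylor exponents of nonzero elements of $\mathcal B_jp$.

Let $g\in\mathcal B_kp$ have first exponent $\alpha$ at $y_0$. Then $g\prod_i(y_i-y_{0i})^k$ lies in $\mathcal B_{(s+1)k}p$ and has first exponent $\alpha+(k,\dots,k)$. The whole box below this exponent lies in $E_{(s+1)k}$. Therefore
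$$(k+1+|\alpha|)(k+1)^{s-1}\le\prod_i(\alpha_i+k+1)\le K\big((s+1)k+1\big)^s\le\theta(k+1)^s.$$
This gives $|\alpha|<\theta(k+1)$. ∎

**Lemma 4 (Rank and operator count).** *Let $X\in\mathbb R^n$ and $Y$ be tame vectors. There is an integer $\theta$, bounded in terms of $c$, such that*
$$\binom{k+n}{n}\operatorname{rank}\mathbf J_{k,\ell}\le\Gamma_{X\mid Y}(2k)\quad\text{for all }k,\ell,\tag{5}$$
$$\Gamma_{X\mid Y}(k)\le\binom{\ell+n}{n}\,r_\ell(X,Y)\quad\text{for }\ell=\theta(k+1)-1.\tag{6}$$
*Consequently, up to a change of $C$, the following are equivalent:*

- *$r_k(X,Y)\ge(k+1)^d/C$ for all $k$;*
- *$\Gamma_{X\mid Y}(k)\ge(k+1)^{n+d}/C$ for all $k$.*

*Proof.* Let $p$ be the smoothed density of $(X,Y)$. By Lemma 1(b), $\Gamma_{X\mid Y}(k)=\dim\mathcal B^x_kp$. By Lemmas 1(b) and 2, Lemma 3 applies to $p$ and supplies $\theta$.

For (5), let $r=\operatorname{rank}\mathbf J_{k,\ell}$, and choose rows $\alpha_1,\dots,\alpha_r$ that are independent on a nonempty open set. Suppose $\sum_iP_i(x)\partial_x^{\alpha_i}p=0$ for polynomials $P_i$. Applying $\partial_y^\beta$ for all $|\beta|\le\ell$ shows that the $P_i$ vanish on that open set, so they are zero. Hence the functions $x^\alpha\partial_x^{\alpha_i}p$ with $|\alpha|\le k$ are independent elements of $\mathcal B^x_{2k}p$.

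For (6), choose a point $(x_0,y_0)$ that satisfies Lemma 3 and at which $\mathbf J_{\ell,\ell}$ has its maximal rank $r=r_\ell$. Near this point, every column is a combination of $r$ fixed columns $\beta_1,\dots,\beta_r$, with analytic coefficients $c_{\beta j}$. Any $g\in\mathcal B^x_kp$ has the form $\sum_{|\alpha|\le k}P_\alpha(x)\partial_x^\alpha p$. Since $k\le\ell$ and the $P_\alpha$ do not involve $y$,
$$\partial_y^\beta g=\sum_{j=1}^rc_{\beta j}\,\partial_y^{\beta_j}g\qquad(|\beta|\le\ell)$$
near the point. Suppose that the $r\binom{\ell+n}{n}$ numbers $\partial_x^\alpha\partial_y^{\beta_j}g(x_0,y_0)$ with $|\alpha|\le\ell$ all vanish. By the Leibniz rule, all derivatives of $g$ of order at most $\ell$ then vanish at the point. Lemma 3 gives $g=0$, which proves (6).

For the equivalence, recall that $(k+1)^n/n!\le\binom{k+n}{n}\le(k+1)^n$. Both sequences are nondecreasing and at least $1$. So it suffices to bound them along the arithmetic progressions provided by (5) and (6). ∎

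**Lemma 5 (Data processing).** *If $X\perp\!\!\!\perp Y'\mid Y$, then $\Gamma_{X\mid Y'}\le\Gamma_{X\mid Y}$. Equality holds if $Y'$ is complete for $Y$.*

*Proof.* Test against product functions. An operator $D\in\mathcal B^x_k$ annihilates $P_{X,Y}$ if and only if
$$\mathbb E[(D^*\varphi)(X)\mid Y]=0\quad\text{almost surely, for every test function }\varphi.\tag{7}$$
The left side is a bounded function of $Y$, and its conditional expectation given $Y'$ is $\mathbb E[(D^*\varphi)(X)\mid Y']$. So (7) implies the same statement for $Y'$, and completeness gives the converse. Finally, $\Gamma$ is the codimension of the space of annihilating operators. ∎

Using a countable dense family of test functions, (7) says that $D$ annihilates almost every conditional law of $X$ given $Y$.

### C.2 Proof of Theorem 1

Let $n=|A|$. By (5), Lemma 5 and Lemma 2, for all $k$ and $\ell$,
$$\binom{k+n}{n}\operatorname{rank}\mathbf J_{k,\ell}\le\Gamma_{A\mid B}(2k)\le\Gamma_{A\mid Z}(2k)\le\dim\mathcal B_{2k}P_{A,Z}\le K(2k+1)^{n+d}.$$
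Hence
$$\operatorname{rank}\mathbf J_{k,\ell}\le n!\,2^{n+d}K\,(k+1)^d.\tag{8}$$

The direct sum of the quotients $\mathcal B^a_kP_{A,B}/\mathcal B^a_{k-1}P_{A,B}$ is a cyclic graded module over a polynomial ring in $2n$ variables. By Hilbert's theorem, $\Gamma_{A\mid B}(k)$ is a polynomial for large $k$. Its degree is at least $n$ by (5). Write the degree as $n+\operatorname{hdim}(A,B)$; it does not involve $h$. Inequalities (5) and (6), with the monotonicity of $r_k$, give $r_k=\Theta(k^{\operatorname{hdim}(A,B)})$. Then (8) gives $\operatorname{hdim}(A,B)\le d$. ∎

### C.3 Proof of Theorem 2

**Lemma 6 (Removing the noise on both sides).** *Let $A,B,U$ and $V\in\mathbb R^m$ be tame vectors with $A\perp\!\!\!\perp V\mid U$ and $A\perp\!\!\!\perp B\mid V$. Let $A$ be complete for $U$, and $B$ complete for $V$. If $\Gamma_{V\mid U}(k)\ge\binom{k+m+d}{m+d}$ for all $k$, then $r_k(A,B)\ge(k+1)^d/C$ for all $k$.*

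*Proof.* Lemma 5 gives $\Gamma_{V\mid A}=\Gamma_{V\mid U}$, so Lemma 4 gives $r_k(V,A)\ge(k+1)^d/C$. Transposing the matrix shows that $r_k(A,V)=r_k(V,A)$. Lemma 4 then gives $\Gamma_{A\mid V}(k)\ge(k+1)^{|A|+d}/C$. By Lemma 5, $\Gamma_{A\mid B}=\Gamma_{A\mid V}$. A third use of Lemma 4 finishes the proof. ∎

Take $U$ and $V$ from Assumption 2, and let $m$ be the dimension of $V$. We may assume $d\ge1$. Since $V$ is a function of $Z$, we have $A\perp\!\!\!\perp V\mid U$. The relations $A\perp\!\!\!\perp B\mid Z$ and $B\perp\!\!\!\perp Z\mid V$ give $A\perp\!\!\!\perp B\mid V$. It remains to bound $\Gamma_{V\mid U}$.

As in Step 3 of Lemma 2, $f$ and $g$ are smooth outside a closed null set. So there are a set $I$ of $d$ coordinates and an open set $G$ with $\mathbb P(Z\in G)>0$, on which $f$ is an immersion and $g_I$ is a local diffeomorphism.

Let $\Sigma$ be the set of values at which $f$ has an infinite fibre. Since $f$ is locally injective on $G$, (S2) shows that $G\cap f^{-1}(\Sigma)$ is null. Thus the event $\Omega=\{Z\in G,\ U\notin\Sigma\}$ has positive probability. On this event, $V_I$ has an absolutely continuous law.

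Suppose that an operator $D=\sum_\beta\partial_v^\beta\circ P_\beta(v_I)$ annihilates $P_{V,U}$. For $P_U$-almost every $u\notin\Sigma$, the conditional law $\nu_u$ of $V$ is finitely supported, and
$$0=D\nu_u=\sum_v\nu_u\{v\}\sum_\beta P_\beta(v_I)\,\partial^\beta\delta_v.$$
Derivatives of point masses are linearly independent, so each $P_\beta$ vanishes at every atom. Hence $P_\beta(V_I)=0$ almost surely on $\Omega$, and absolute continuity forces $P_\beta=0$.

The operators $\partial_v^\beta\circ v_I^\alpha$ with $|\alpha|+|\beta|\le k$ therefore give independent distributions, and $\Gamma_{V\mid U}(k)\ge\binom{k+m+d}{m+d}$. Lemma 6 yields the lower bound with exponent $d$, and Theorem 1 yields the upper bound.

Applying Theorem 1 to a minimum separator shows that $d\le d^*$, so $d=d^*$. Finally,
$$\left|\frac{\log r_k}{\log(k+1)}-d^*\right|\le\frac{\log C}{\log(k+1)}<\frac12$$
as soon as $k\ge k_0:=\lceil C^2\rceil$. ∎

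### C.4 Proof of Proposition 1

If $Z$ meets every path from $A$ to $B$ in the moral graph, then $A\perp\!\!\!\perp B\mid Z$ (Lauritzen et al., 1990). Theorem 1 gives $\operatorname{hdim}(A,B)\le d_{\mathcal G}$.

Conversely, Menger's theorem gives $d=d_{\mathcal G}$ vertex-disjoint paths in the moral graph. The $j$th runs from $A_j\in A$ to $B_j\in B$, has $\ell_j\ge1$ edges, and has no interior vertex in $A\cup B$.

Give each node $v$ a uniform noise $\xi_v$ on $(0,1)$. For each consecutive pair $(v,v')$ on a path, some node of the moral graph has both $v$ and $v'$ among itself and its parents. Assign to that node the check $\xi_v<\xi_{v'}$. A node $v$ takes the value $\xi_v$ if its checks pass and all its parents lie in $(0,1)$. Otherwise it takes the value $\xi_v+2$. Each noise can be read from the value of its node, so this defines a piecewise linear model on $\mathcal G$.

The vector $(A,B)$ lies in the open unit cube exactly when all checks pass. Its density there is
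$$\prod_{j=1}^d\mathbf 1\{a_j<b_j\}\frac{(b_j-a_j)^{\ell_j-1}}{(\ell_j-1)!}.$$
Applying $\prod_j(-\partial_{a_j})^{\ell_j}$ gives $\prod_j\delta(a_j-b_j)$ on the cube. The operators $a^\alpha\partial_{a_1}^{\beta_1}\cdots\partial_{a_d}^{\beta_d}$ send this distribution to linearly independent distributions on the cube, because the derivatives are transverse to its support. Hence $\Gamma_{A\mid B}$ has degree at least $|A|+d$. ∎

### C.5 Proofs of Theorem 3 and Proposition 2

**Theorem 3.** Let $\mathcal S_k(t)$ be the span of the bounded functions $\partial_t^\alpha\kappa(t\mid\cdot)$, $|\alpha|\le k$, modulo null functions. Let $p'$ be the smoothed density of the reference model, with derivative matrices $\mathbf J'$. The injective map $\chi\mapsto\gamma_h*(\chi\gamma_1)$ sends $\partial_t^\alpha\kappa(t\mid\cdot)$ to the analytic function $\partial_t^\alpha p'(t,\cdot)$. Therefore, for every $t$ and $b$,
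$$\dim\mathcal S_k(t)=\sup_\ell\operatorname{rank}\mathbf J'_{k,\ell}(t,b).$$
By (8), this is at most $C(k+1)^d$. If the reference model satisfies Assumption 2, it is at least $(k+1)^d/C$ for almost every $t$, by Theorem 2.

By the chain rule, the functions $\partial_a^\alpha p_{A\mid Z}(a\mid\cdot)$ with $|\alpha|\le k$ span a subspace of $v\cdot\mathcal S_k(T(a))$. They span all of it when $T$ is a submersion. Integration against $p_Z(z)p_{B\mid Z}(b\mid z)$ maps them to the functions $\partial_a^\alpha p_{A,B}(a,\cdot)$, and this map is injective under the last hypothesis. Both bounds follow, since a submersion pulls null sets back to null sets. ∎

**Proposition 2.** We have $p_{A,B}=w(a)\tilde w(b)\,M(T(a)+S(b))$, where $M(t)=\mathbb E[v(Z)\tilde v(Z)e^{t^\top\phi(Z)}]$. The function $M$ is finite on an open set containing the relevant argument, so it can be differentiated under the expectation.

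Write $\partial_a^\alpha(we^{T^\top\phi})=P_\alpha(\phi)\,we^{T^\top\phi}$. The polynomial $P_\alpha$ has degree at most $|\alpha|$, and its part of degree $|\alpha|$ is $\prod_i(\partial_iT^\top\phi)^{\alpha_i}$. Since $T$ is a submersion, the $P_\alpha$ with $|\alpha|\le k$ span all polynomials of degree at most $k$. The same holds for the analogous polynomials $\tilde P_\beta$ of the group $B$. Now
$$\mathbf J_{k,k}/p=\Big[\mathbb E\big[P_\alpha(\phi(Z))\,\tilde P_\beta(\phi(Z))\mid A=a,B=b\big]\Big].$$
The posterior of $Z$ is equivalent to its prior. So this is the matrix of an inner product between two spanning families of the stated space, and its rank is the dimension of that space. ∎

### C.6 Proof of Theorem 4

Each entry of $\widehat{\mathbf J}$ is an average of bounded i.i.d. variables whose mean is the corresponding entry of $\mathbf J_{k,k}(y)$. Hoeffding's inequality and a union bound give the tail estimate. By the Borel–Cantelli lemma, the error is almost surely at most $N^{-1/4}$ for all large $N$. Weyl's inequality then gives $\widehat r_k=r_k$ once $2N^{-1/4}$ is below the smallest positive singular value of $\mathbf J_{k,k}(y)$. ∎

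### C.7 Proofs of Theorems 5 and 6

Take $k\ge C^2$, where $C$ is the largest constant appearing below. By Appendix D, indicators of distinct latent variables are jointly complete for their parents.

**Theorem 5.** If $X$ and $X'$ share a parent, that parent separates them from all other observed variables. Theorem 1 gives $r_k\le C(k+1)\le(k+1)^{3/2}$. If they have distinct parents $L$ and $L'$, choose further indicators $Y$ of $L$ and $Y'$ of $L'$. Theorem 2 applies with $Z=U=V=(L,L')$ and gives $r_k\ge(k+1)^2/C>(k+1)^{3/2}$. ∎

**Theorem 6.** If $\mathcal Q$ d-separates $L_i$ and $L_j$, then it d-separates $A$ and $B$. Theorem 1 gives $r_k\le C(k+1)^q\le(k+1)^{q+1/2}$.

Otherwise put $U=(L_i,\mathcal Q)$ and $V=(L_j,\mathcal Q)$. The independence and completeness hypotheses of Lemma 6 hold. We show that no nonzero operator $D$ in the coordinates $(y,w)$ of $V$ annihilates $P_{V,U}$.

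Suppose one does. Write $D^*=\sum_\beta D_\beta(y,w,\partial_y)\,\partial_w^\beta$, and fix $\beta$ with $D_\beta\ne0$. For almost every value $(x,w_0)$ of $U$, equation (7) holds for all test functions simultaneously. Choose one that equals $\psi(y)(w-w_0)^\beta/\beta!$ for $w$ near $w_0$. This gives
$$\int\big(D_\beta(y,w_0,\partial_y)\psi\big)(y)\;p_{L_j\mid L_i,\mathcal Q}(y\mid x,w_0)\,dy=0\qquad\text{for all test functions }\psi.$$

Since $\mathcal Q$ has a density, the ordinary differential operator $D_\beta(\cdot,w_0,\partial_y)$ is nonzero for almost every $w_0$. Its leading coefficient has finitely many zeros, so the integrable solutions of its adjoint form a finite-dimensional space. This space does not depend on $x$. Thus the conditional density of $(L_i,L_j)$ given $\mathcal Q$ is almost surely a finite sum of products, contrary to Assumption 4.

Hence $\Gamma_{V\mid U}(k)=\binom{k+2(q+1)}{2(q+1)}$. Lemma 6 with $m=d=q+1$ gives $r_k\ge(k+1)^{q+1}/C>(k+1)^{q+1/2}$.

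Only finitely many ranks are involved, so by Theorem 4 all are eventually estimated correctly. Given correct d-separation answers, the PC algorithm returns the Markov equivalence class (Spirtes et al., 2000). ∎

## Appendix D. Further Discussion on Completeness

If the kernel from $Y$ to $Y'$ is injective, then $Y'$ is complete for $Y$. Indeed, $\mathbb E[\chi(Y)\mid Y']=0$ says that the kernel annihilates the signed measure $\chi\,dP_Y$. The following kernels are injective.

- **Additive independent noise** whose characteristic function is nonzero on a dense set. This holds because the Fourier transform of a finite signed measure is continuous.
- **Injective Borel maps**, and **compositions** of injective kernels.
- **Products** of injective kernels $\Lambda_1,\Lambda_2$. Suppose $\Lambda_1\otimes\Lambda_2$ annihilates $\nu$. For each Borel set $E$, the kernel $\Lambda_1$ annihilates $\int\Lambda_2(E\mid y_2)\,\nu(\cdot,dy_2)$, so this measure is zero. Then $\Lambda_2$ annihilates $\nu(E'\times\cdot)$ for each Borel set $E'$, so $\nu=0$.

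## Appendix E. Limitations

The order $k_0$ given by our proof is very large, and choosing it requires a bound on the complexity. We give no lower bound on the positive singular values, so Theorem 4 proves consistency without a uniform sample size. We have not run experiments. Theorem 2 does not cover general transcendental mechanisms, and Section 5 shows that its conclusion can fail for them. For latent laws that are not tame, the lower bound in Theorem 3 concerns $R_k(a)$, which uses all values of $b$. Outside Proposition 2, we do not know whether that bound holds for the square matrix $\mathbf H^{(k)}$.
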